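# The Price of Alignment: Near-Optimal Bisection Quantizers Must Upload ½ log₂ ln(1/ε) Bits of Scheme per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in Federated Learning (FL) that adapts its quantizer to its update must tell the server which quantizer it used. Bisection Interval Quantization (BIQ) was designed to avoid this upload by sending little more than a path of binary cuts. We determine how much of the upload can be avoided. In our model the client sends an arbitrary header, which selects an arbitrary tree of hyperplane cuts, and then sends its path in that tree. For Gaussian updates with Shannon rate $R$, the shortest header that keeps the total rate within $\varepsilon$ bits per coordinate of $R$ has length $\min\{R,\frac12\log_2\ln(1/\varepsilon)\}+O(1)$ bits per coordinate. For uniform updates at high resolution, we locate the additive constant within 0.175 bit as $\varepsilon\to0$. The upper bound there is attained by BIQ with uploaded offsets. The lower bound is non-asymptotic, holds in every dimension, and needs no convexity assumption on the source or the header. Its proof uses a Gaussian version of the Wills functional and an inequality for separated log-concave functions.

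## Introduction

FL (McMahan et al. 2017) relies on quantization to reduce uplink traffic. A quantizer fitted to a client's own update is more accurate than a fixed one, but the server must then be told the fitted scheme (Chen et al. 2023). Gai et al. (2026) identified this alignment cost as the main obstacle to non-uniform quantization in FL. Their method, BIQ, encodes a search: every bit records which side of a cut contains the input, and only a range is sent besides.

Their proposal raises a basic question. *Can an encoder that sends a bisection path be nearly as accurate as the best quantizer, and how much must it upload about its scheme to be so?*

BIQ itself has cubic cells. At high resolution these cost $\frac12\log_2(\pi e/6)\approx0.255$ bit per coordinate more than the Shannon limit (Gish and Pierce 1968). The design principle allows much more, however. Cuts can be oblique and adaptive, and the whole tree can be chosen after the update has been seen. The second freedom makes a converse difficult. The inputs that share a header form an arbitrary set, so the server's posterior has no useful shape. With a long enough header, every quantizer is included.

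Our argument starts from a geometric observation. A quantizer within $\varepsilon$ of the Shannon limit has nearly Gaussian error. Its cuts must therefore stay about $\sqrt{2\ln(1/\varepsilon)}$ standard deviations away from the reconstruction. A cube with this clearance is much wider than the error, and the header must supply the missing precision. Oblique cuts might produce rounder cells with the same clearance and far less volume. We show that they cannot do so when each cut costs one bit, however deep the tree is.

**Our Contribution.** First, we prove a trade-off between header length and excess rate for every source, dimension and resolution (Theorem 1). To our knowledge, no such converse was known for data-dependent hyperplane trees. Second, we match it with coordinatewise bisection, which gives the law $\frac12\log_2\ln(1/\varepsilon)$ with its exact leading coefficient (Theorem 2). Third, we extend the converse to multiway splits with entropy coding (Theorem 3) and to federated averaging (Corollary 1).

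## Problem Definition

We first describe the encoders and then their costs. Entropies in the main text are in bits, and $Z$ denotes an independent standard Gaussian vector.

**Bisection Trees.** A bisection tree on $\mathbb R^d$ is a binary tree whose internal nodes are labeled by halfspaces. An input moves left or right according to whether it lies in the current halfspace. The *cell* of a node is the convex set of all points that reach it. BIQ with $b$ bits is the tree that halves each coordinate interval $b$ times.

**Definition 1** (Bisection Quantizer with a Header). Given its update $X\in\mathbb R^d$, the client sends:

1. a *header* $S$ from a prefix-free set of binary words, chosen by any measurable and possibly randomized rule;
2. the path $W$ of $X$ in a bisection tree $\mathcal T_S$, using one bit for each of its $N$ cuts.

The server outputs any function $\hat X$ of $(S,W)$. All rules and trees may depend on a shared seed independent of $X$.

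A header may describe ranges, block scales, a fitted codebook or a rotation. It may also be the output of another quantizer.

**Costs.** The header rate and the total rate are
$$\sigma=\mathbb E|S|/d,\qquad \rho=\sigma+\mathbb EN/d,$$
and both are assumed finite. If $\mathbb E\|X-\hat X\|^2\le dD$, the *excess rate* over the Shannon lower bound is
$$\varepsilon=\rho-\Big[\frac{h(X)}d-\frac12\log_2(2\pi eD)\Big]\ge0. \tag{1}$$
The bracket equals the rate-distortion function for a standard Gaussian update with $D\le1$. For a uniform update on a cube, their difference vanishes as $D\to0$.

## Bisection with an Uploaded Scheme

We first give the encoder behind our upper bounds, and then state the matching converse. All proofs are in the appendix.

### Offset BIQ Encoding Process

Let $x\in[-\frac12,\frac12]^d$, $b\ge1$ and $P=1/(2^b-1)$. Write $\mathrm{BIQ}(\cdot)$ for $b$-bit BIQ on the range $[-\frac{1+P}2,\frac{1+P}2]$ with midpoint reconstruction. Its intervals have length $P$.

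**Algorithm 1: Offset BIQ encoder.**

**Input:** $x$, $b$, and a shared list $\mathcal V\subset[-P/2,P/2)^d$.

1. Choose $v\in\mathcal V$ minimizing $\|x-v-\mathrm{BIQ}(x-v)\|$.
2. Send the index of $v$ as the header.
3. Send the $bd$ bisection bits of $x-v$.

### Offset BIQ Decoding Process

The server outputs $v+\mathrm{BIQ}(x-v)$. For Gaussian updates, we apply the offsets on the quantile scale, so the header selects a non-uniform codebook for each coordinate. These constructions are variants of classical coset quantizers. The new point is that no bisection quantizer does substantially better.

### Error Analysis

**Assumption 1.** $X$ has a density, a finite second moment and finite differential entropy.

The source enters the converse through one quantity,
$$\eta_X(s)=\frac1d\inf_\omega\Big\{\mathbb E\log_2\frac1{\omega(X+\sqrt sZ)}-h(X)\Big\},$$
where $\omega$ ranges over log-concave probability densities. We also set
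$$g(r)=\frac{\ln r-1+1/r}{2\ln2}.$$

**Theorem 1** (Header Length versus Excess Rate). *Under Assumption 1, every quantizer of Definition 1 satisfies, for every $r\ge5/2$,*
$$\sigma+(e^r-1)\,\varepsilon\ \ge\ g(r)-\eta_X\big((r-1)D\big). \tag{2}$$
*Moreover,*
$$\eta_X(s)\le\begin{cases}\frac12\log_2(1+s)+\Delta_X&\text{if }\mathbb E\|X\|^2\le d,\\[2pt] 4\sqrt s&\text{if $X$ is uniform on a unit cube},\end{cases} \tag{3}$$
*where $\Delta_X=\frac12\log_2(2\pi e)-h(X)/d$.*

Neither the dimension nor the depth of the tree appears in (2). Taking $r$ slightly below $\ln(1/\varepsilon)$ gives the double logarithm. Long tails or dependent coordinates lower the bound by at most $\Delta_X$.

To state the matching result, we define two optimal header rates. Both infima range over all dimensions.

- For $X\sim\mathcal N(0,I_d)$ and $R>0$, let $\sigma_{\rm G}(R,\varepsilon)$ be the infimum of $\sigma$ over quantizers with $D=4^{-R}$ and $\rho\le R+\varepsilon$.
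- For $X$ uniform on $[-\frac12,\frac12]^d$, let $\sigma_{\rm U}(\varepsilon)$ be the infimum of $\limsup\sigma$ over sequences of quantizers with $D\to0$ whose excess rates have limit superior at most $\varepsilon$.

**Theorem 2** (The Price of Alignment). *Let $L=\ln(1/\varepsilon)$.*

*(a) For all $R>0$ and $0<\varepsilon\le1/e$,*
$$-2\ \le\ \sigma_{\rm G}(R,\varepsilon)-\min\{R,\tfrac12\log_2L\}\ \le\ 3.$$

*(b) As $\varepsilon\to0$,*
$$\frac12\log_2\frac Le-o(1)\ \le\ \sigma_{\rm U}(\varepsilon)\ \le\ \frac12\log_2\frac{4L}{\pi e}+o(1).$$

*Both upper bounds use only coordinatewise cuts. The one in (b) is attained by Algorithm 1.*

Alignment therefore cannot be removed: no bounded header rate suffices for all resolutions and all $\varepsilon$. It is nevertheless cheap. By (b), the least excess rate with a large header rate $\sigma$ lies between
$$\exp\big(-(e+o(1))4^\sigma\big)\quad\text{and}\quad\exp\big(-(\tfrac{\pi e}4-o(1))4^\sigma\big).$$
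The two sides of (b) differ by $\frac12\log_2(4/\pi)<0.175$ bit. As $\varepsilon\to0$, this bounds the header saving over Offset BIQ from oblique cuts, adaptive stopping and nonlinear decoding together.

We next allow each node to partition its cell into any finite number of convex cells, as greedy residual and tree-structured quantizers do. We also charge the path only its entropy, so that $\rho=\sigma+H(W\mid S,\text{seed})/d$.

**Theorem 3** (Multiway Splits and Entropy Coding). *Suppose Assumption 1 holds, and the expected total number of children of the nodes on the path is at most $\alpha d$, with $\alpha\ge e$. Then for every $r\ge5/2$,*
$$\sigma+(\alpha^r\ln\alpha)\,\varepsilon\ \ge\ g(r)-\log_2e-\eta_X\big((r-1)D\big).$$

When $\varepsilon\le\alpha^{-5}$, we may take $r=L/(2\ln\alpha)$. If the last term is bounded, this gives $\sigma\ge\frac12\log_2(L/\ln\alpha)-O(1)$.

### Aggregation Analysis

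Consider $n$ clients with independent $\mathcal N(0,I_d)$ updates and independent private randomness, speaking in turn. Each sends a header of exactly $\sigma d$ bits and a bisection path. Its rule and trees may depend on all earlier messages. Let $\rho$ be the average rate per client and coordinate.

**Corollary 1.** *Let $0<\varepsilon\le1/e$ and $\rho>\varepsilon$. If the server estimates the average update with mean squared error at most $4^{\varepsilon}\cdot4^{-\rho}/n$ per coordinate, then*
$$\sigma\ge\min\{\rho-\varepsilon,\tfrac12\log_2\ln(1/\varepsilon)\}-2.$$

Unrestricted quantizers approach the error $4^{-\rho}/n$ as $d\to\infty$. Thus adding clients or feedback from the server does not reduce the price of approaching it.

## Numerical Results

Table 1 evaluates our bounds for uniform updates at high resolution. The lower bounds are (2), rounded down. The upper bounds are formula (9) in Appendix B, rounded up.

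| Excess $\varepsilon$ | Header necessary | Header sufficient | $r$ in (2) | $a$ in (9) |
|---|---|---|---|---|
| $3.7\cdot10^{-3}$ | 0.27 | 0.57 | 3.7 | 3 |
| $9.1\cdot10^{-5}$ | 0.68 | 0.96 | 7 | 4 |
| $8.3\cdot10^{-7}$ | 1.02 | 1.28 | 11 | 5 |
| $3.7\cdot10^{-12}$ | 1.53 | 1.77 | 23 | 7 |

Table 1: Bounds on $\sigma_{\rm U}(\varepsilon)$ in bits per coordinate.

A range or a small codebook takes $o(d)$ bits. For such headers, (2) with $r=5/2$ leaves an excess of at least 0.02 bit per coordinate at high resolution.

## Related Work

**Uploading the Quantizer.** Chen et al. (2023) use client-specific non-uniform quantizers in FL, and Gai et al. (2026) introduced BIQ to avoid the resulting overhead. Two-stage universal codes also send a description of a quantizer (Zeger, Bist, and Linder 1994; Chou, Effros, and Gray 1996). There the description compensates for an unknown distribution. Our lower bound holds even when the distribution is known.

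**Structured Quantization.** Combining a coded part with scalar decisions underlies trellis-coded quantization (Marcellin and Fischer 1990) and lattices built from codes (Erez, Litsyn, and Zamir 2005; Liu, Shi, and Ling 2021). Our upper bounds use this idea. Gray and Neuhoff (1998) survey tree-structured quantizers and heuristic accounts of their loss. Greedy encoders with growing branching approach the Gaussian limit (Venkataramanan, Sarkar, and Tatikonda 2014; No and Weissman 2016), so the dependence on $\alpha$ in Theorem 3 cannot be dropped.

**Theoretical Tools.** Polytopes with few facets are known to differ from balls (Rademacher and Vempala 2008; Ball, Böröczky, and Naor 2025). Those bounds weaken as facets are added, whereas Theorem 1 is independent of depth. Our potential modifies Hadwiger's (1975) integral formula for the Wills functional. Related potentials control multidimensional binary search (Paes Leme and Schneider 2018; Liu, Paes Leme, and Schneider 2021). Lemma 2 is a standard type of estimate in Gaussian isoperimetry (Bakry and Ledoux 1996).

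## Conclusion

At high resolution, a bisection quantizer within $\varepsilon$ of the Shannon limit needs $\frac12\log_2\ln(1/\varepsilon)+O(1)$ header bits per coordinate, and coordinatewise bisection attains this. The exact additive constant remains open. We conjecture that the upper bound in Theorem 2(b) is sharp. Our upper bounds use unstructured lists and make no claim about encoding time. The results concern quantization and aggregation error, and do not give lower bounds on training time.

## References

Bakry, D.; and Ledoux, M. 1996. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123.

Ball, K.; Böröczky, K. J.; and Naor, A. 2025. Approximate isoperimetry for convex polytopes. arXiv:2509.13898.

Berger, T. 1971. *Rate Distortion Theory*. Prentice-Hall.

Caffarelli, L. A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214.

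Chen, G.; Xie, K.; Tu, Y.; Song, T.; Xu, Y.; Hu, J.; and Xin, L. 2023. NQFL: Nonuniform quantization for communication efficient federated learning. *IEEE Commun. Lett.*, 28(2).

Chou, P. A.; Effros, M.; and Gray, R. M. 1996. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inf. Theory*, 42(4).

Erez, U.; Litsyn, S.; and Zamir, R. 2005. Lattices which are good for (almost) everything. *IEEE Trans. Inf. Theory*, 51(10).

Gai, L.; Yang, S.; Ren, X.; and Zhou, Z. 2026. BIQ: Bisection Interval Quantization for Communication-efficient Federated Learning. Extended version, github.com/GaiLuyang/BIQ.

Gish, H.; and Pierce, J. N. 1968. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory*, 14(5).

Gray, R. M.; and Neuhoff, D. L. 1998. Quantization. *IEEE Trans. Inf. Theory*, 44(6).

Hadwiger, H. 1975. Das Wills'sche Funktional. *Monatsh. Math.*, 79.

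Liu, A.; Paes Leme, R.; and Schneider, J. 2021. Optimal contextual pricing and extensions. In *SODA*.

Liu, L.; Shi, J.; and Ling, C. 2021. Polar lattices for lossy compression. *IEEE Trans. Inf. Theory*, 67(9).

Marcellin, M. W.; and Fischer, T. R. 1990. Trellis coded quantization of memoryless and Gauss–Markov sources. *IEEE Trans. Commun.*, 38(1).

McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and y Arcas, B. A. 2017. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*.

No, A.; and Weissman, T. 2016. Rateless lossy compression via the extremes. *IEEE Trans. Inf. Theory*, 62(10).

Paes Leme, R.; and Schneider, J. 2018. Contextual search via intrinsic volumes. In *FOCS*.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Rademacher, L.; and Vempala, S. 2008. Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math.*, 219.

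Sampford, M. R. 1953. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24.

Venkataramanan, R.; Sarkar, T.; and Tatikonda, S. 2014. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 60(6).

Zeger, K.; Bist, A.; and Linder, T. 1994. Universal source coding with codebook transmission. *IEEE Trans. Commun.*, 42.

## Appendix

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(F2)** A law on $\mathbb R$ whose density is $\varphi$ times a log-concave function is the image of $\mathcal N(0,1)$ under a nondecreasing 1-Lipschitz map (Caffarelli 2000).
- **(F3)** The function $\varphi/\Phi$ is convex (Sampford 1953).
- **(F4)** Let $(X_1,V)$ be a pair of real random variables. Let $\delta\ge0$ be measurable, with $\mathbb E\delta(X_1,v_0)<\infty$ for some $v_0$. For $\tau>0$ and all large $d$, there is a list $\mathcal V$ of at most $2^{d(I(X_1;V)+\tau)}$ vectors such that, for i.i.d. $X_i$,
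$$\mathbb E\min_{v\in\mathcal V}\frac1d\sum_i\delta(X_i,v_i)\le\mathbb E\delta(X_1,V)+\tau.$$
This is the lossy source coding theorem (Berger 1971).

## A Proof of Theorem 1

In this section and in Appendix C, entropies are in nats. Accordingly $\sigma,\varepsilon,\eta_X$ and $g$ are multiplied by $\ln2$.

Fix $r\ge5/2$ and $k\ge1$, and put $\lambda=ke^{kr}$. Theorem 1 uses $k=1$. Fix a log-concave probability density $\omega$. For a convex set $K$ of positive volume, define
$$G_K(c)=\Pr[c+Z\in K],\qquad F_K(y)=\max_c\,G_K(c)^\lambda e^{-\|y-c\|^2/(2r)},\qquad\Psi(K)=\int\omega F_K .$$
By (F1), $G_K$ is log-concave. The maximum is therefore attained at a unique point, and $F_K$ is log-concave as a partial maximum of a log-concave function. Also $0<F_K\le1$, the potential $\Psi$ is monotone in $K$, and $\Psi(\mathbb R^d)=1$.

Lemmas 1 to 4 bound $\Psi$ from above along the tree. Lemma 5 bounds it from below at the leaves.

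### A.1 Proof of Lemma 1

**Lemma 1.** *Let $f$ be a log-concave probability density on $\mathbb R^d$. Let $\iota_0,\iota_1:\mathbb R^d\to[0,\infty)$ be such that each $fe^{-\iota_j}$ is log-concave and $\sqrt{\iota_0}+\sqrt{\iota_1}\ge2$. Then $p_j=\int fe^{-\iota_j}$ satisfy*
$$\sqrt{p_0}+\sqrt{p_1}\le\sqrt2 .$$

*Proof.* Expectations are taken under $f$.

*Unbalanced case.* For $0\le u\le1$ we have $e^{-u^2}+e^{-(2-u)^2}\le1.03$. To check this, split $[0,1]$ at $0.12,\ 0.22,\ 0.39,\ 0.66$. On each piece, bound the first term at the left endpoint and the second at the right endpoint. Hence $p_0+p_1\le1.03$. If $\min_jp_j\le1/3$, then
$$\sqrt{p_0}+\sqrt{p_1}\le\sqrt{1/3}+\sqrt{1.03-1/3}<1.413<\sqrt2 .$$

*Balanced case.* Suppose $p_0,p_1\ge1/3$. It suffices to show $p_0+p_1\le1$. Define
$$\chi(t)=\max\{\tfrac12,\ e^{-(2-\sqrt t)_+^2}\},\qquad E(t)=\big(e^{-t}+\chi(t)-1\big)\mathbf 1\{t>\ln2\}.$$
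We claim that, pointwise,
$$e^{-\iota_0}+e^{-\iota_1}-1\le E(\iota_0)+E(\iota_1). \tag{4}$$
At least one $\iota_j$ exceeds $\ln2$. If both do, (4) follows from $\chi\ge\frac12$. If only $\iota_1$ does, it follows from $e^{-\iota_0}\le\chi(\iota_1)$, and the other case is symmetric. It remains to prove $\mathbb E\,E(\iota)\le0$ for $\iota\in\{\iota_0,\iota_1\}$.

Let
$$m(t)=\int\min\{f,\ e^tfe^{-\iota}\}.$$
The integrand is jointly log-concave in $t$ and the space variable, so $m$ is log-concave by (F1). Its right derivative is $m'(t)=\mathbb E[e^{t-\iota};\iota>t]$. Since $m'/m$ is nonincreasing and $\frac13\le m\le1$ on $[0,\infty)$,
$$m'(t)\le3m'(s)\qquad(0\le s\le t). \tag{5}$$

Put $w=\chi+\chi'-1$, so that $e^tw(t)$ is the derivative of $e^t(\chi(t)-1)$. Since $\chi(\ln2)=\frac12$, Fubini's theorem gives
$$\int_{\ln2}^\infty w(t)m'(t)\,dt=\mathbb E\,E(\iota).$$

Let $t_1=(2-\sqrt{\ln2})^2$. On $(\ln2,t_1)$ we have $w=-\frac12$, and $\frac12(t_1-\ln2)>0.334$. On $(4,\infty)$ we have $w=0$. On $(t_1,4)$, substitute $u=2-\sqrt t\in(0,1)$ to get
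$$w(t)\,|dt/du|=2\big(2e^{-u^2}-2+u\big)\le2(u-2u^2+u^4)=2u(1-u)(1-u-u^2).$$
Consequently,
$$\int_{t_1}^\infty w_+\le2\int_0^{(\sqrt5-1)/2}(u-2u^2+u^4)\,du<0.104 .$$
With $m^*=\sup_{t\ge t_1}m'(t)$, inequality (5) yields
$$\mathbb E\,E(\iota)\le m^*\big(-0.334/3+0.104\big)\le0.\qquad\square$$

### A.2 Proof of Lemma 2

**Lemma 2.** *Let $K_0\subset K$ be convex, with $K_0$ and $K\setminus K_0$ of positive volume. Then $z(c)=\Phi^{-1}\big(G_{K_0}(c)/G_K(c)\big)$ is 1-Lipschitz.*

*Proof.* Let $\xi$ have the law $\mathcal N(c,I)$ conditioned on $K$, and let $q(c)=\Pr[\xi\in K_0]=\Phi(z(c))$. For a unit vector $u$, differentiation gives
$$\partial_uq=\operatorname{Cov}\big(\langle u,\xi\rangle,\mathbf 1\{\xi\in K_0\}\big).$$
By (F1) and (F2), $\langle u,\xi\rangle$ has the law of $\psi(Z_1)$ for a nondecreasing 1-Lipschitz $\psi$. Among events of probability $q$, the upper tail maximizes the covariance. Since $t-\psi(t)$ is also nondecreasing,
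$$\partial_uq\le\operatorname{Cov}\big(\psi(Z_1),\mathbf 1\{Z_1>-z\}\big)\le\operatorname{Cov}\big(Z_1,\mathbf 1\{Z_1>-z\}\big)=\varphi(z).$$
Thus $\partial_uz\le1$ for every $u$. $\square$

### A.3 Proof of Lemma 3

**Lemma 3.** *Let $\ell=-\ln\Phi$. Then $\sqrt\ell$ is convex, and $\lambda\ell(z)+z^2/(2r)\ge k$ for all $z\in\mathbb R$.*

*Proof.* By (F3), $\ell'''\le0$. Hence $2\ell\ell''-\ell'^2$ has derivative $2\ell\ell'''\le0$. It tends to $0$ at $+\infty$, so it is nonnegative. This is the convexity of $\sqrt\ell$.

Put $s=kr$ and $a=\sqrt{2s}\ge\sqrt5$. We must show $e^s\ell(z)+z^2/(2s)\ge1$. This is immediate for $z\le0$ and for $z\ge a$. For $0\le z\le a$, monotonicity of the Mills ratio and its standard lower bound give
$$e^{z^2/2}\bar\Phi(z)\ge e^{a^2/2}\bar\Phi(a)\ge\frac a{(1+a^2)\sqrt{2\pi}}\ge\frac1{es}.$$
The last step uses $a^3/(1+a^2)>1.86>2\sqrt{2\pi}/e$. Since $\ell\ge\bar\Phi$ and $e^{x-1}\ge x$,
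$$e^s\ell(z)\ge\frac{e^{s-z^2/2-1}}s\ge1-\frac{z^2}{2s}.\qquad\square$$

### A.4 Proof of Lemma 4

**Lemma 4.** *Let $K_0,K_1$ be disjoint convex subsets of positive volume of a convex set $K$. Then $\iota_j=\ln(F_K/F_{K_j})\ge0$ satisfy $\sqrt{\iota_0}+\sqrt{\iota_1}\ge2\sqrt k$ everywhere.*

*Proof.* Fix $y$. Let $c,c_0,c_1$ attain the maxima defining $F_K(y),F_{K_0}(y),F_{K_1}(y)$. With $z(\cdot)$ from Lemma 2, put
$$z_0=z(c_0),\qquad z_1=-z(c_1),\qquad\bar z=(z_0+z_1)/2.$$
Then $G_{K_j}(c_j)\le\Phi(z_j)G_K(c_j)$ for both $j$. The function $\lambda\ln G_K(\cdot)-\|y-\cdot\|^2/(2r)$ is $1/r$-strongly concave and is maximized at $c$. Therefore
$$\iota_j(y)\ge\lambda\ell(z_j)+\frac{\|c_j-c\|^2}{2r}.$$
By Lemma 2, $\|c_0-c\|+\|c_1-c\|\ge2|\bar z|$. The triangle inequality in $\mathbb R^2$ and Lemma 3 now give
$$\sqrt{\iota_0}+\sqrt{\iota_1}\ge\sqrt{\lambda\big(\sqrt{\ell(z_0)}+\sqrt{\ell(z_1)}\big)^2+\frac{4\bar z^2}{2r}}\ge2\sqrt{\lambda\ell(\bar z)+\frac{\bar z^2}{2r}}\ge2\sqrt k.\qquad\square$$

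### A.5 Proof of Lemma 5

Inequality (2) is invariant under scaling of $X$. We normalize $D=r/(r-1)$, so that
$$\frac1D+\frac1r=1,\qquad r+D=rD,\qquad(r-1)D=r.$$
Let $M=(S,W,\text{seed})$, let $K_M$ be the cell of the leaf reached, and let $Y=X+\sqrt rZ$. Define
$$\Gamma=\frac d2\ln(2\pi eD)-h(X\mid M).$$
The Gaussian maximum entropy bound gives $\Gamma\ge0$. We may assume that $\mathbb E\ln\omega(Y)$ is finite.

**Lemma 5.** $\displaystyle\ \mathbb E\ln\Psi(K_M)\ge\frac d2\ln(2\pi eD)+d\,g(r)+\mathbb E\ln\omega(Y)-\lambda\Gamma .$

*Proof.* We use Gibbs' inequality $\ln\int f\ge h(\nu)+\int\ln f\,d\nu$ twice. Set $C=\hat X/D+Y/r$. Since $Z$ is independent of $(X,M)$,
$$\mathbb E\|Y-\hat X\|^2\le drD,\qquad\mathbb E\|X-C\|^2\le d,\qquad\mathbb E\|Y-C\|^2\le dr/D .$$
In particular, $\Gamma'=\frac d2\ln(2\pi erD)-h(Y\mid M)\ge0$.

Given $(M,Y)$, the law of $X$ is supported on $K_M$. Apply Gibbs' inequality to the $\mathcal N(C,I)$ density restricted to $K_M$, and average:
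$$\mathbb E\ln G_{K_M}(C)\ge h(X\mid M,Y)-\frac d2\ln(2\pi e)=\Gamma'-\Gamma .$$
The equality uses $h(X\mid M,Y)=h(X\mid M)+\frac d2\ln(2\pi er)-h(Y\mid M)$.

Next apply Gibbs' inequality to $\omega F_{K_M}$ and the law of $Y$ given $M$. Use $C$ as a candidate in the maximum defining $F_{K_M}(Y)$. This gives
$$\begin{aligned}\mathbb E\ln\Psi(K_M)&\ge h(Y\mid M)+\mathbb E\ln\omega(Y)+\lambda\,\mathbb E\ln G_{K_M}(C)-\frac{\mathbb E\|Y-C\|^2}{2r}\\&\ge\frac d2\ln(2\pi erD)-\Gamma'+\mathbb E\ln\omega(Y)+\lambda(\Gamma'-\Gamma)-\frac d2\Big(1-\frac1r\Big).\end{aligned}$$
Dropping $(\lambda-1)\Gamma'\ge0$ proves the lemma. $\square$

### A.6 Proof of Theorem 1

Take $k=1$, so $\lambda=e^r$. Write $H_W=H(W\mid S,\text{seed})$ and $U=(\ln2)\mathbb EN-H_W\ge0$. The header is prefix-free, so $I(X;M)\le d\sigma+H_W$. By (1),
$$U+\Gamma\le d\varepsilon. \tag{6}$$

Fix the header and the seed. Consider a node with cell $K$ and children $K_0,K_1$. Let $\pi_j$ be the actual conditional probability of moving to $K_j$, and let $p_j=\Psi(K_j)/\Psi(K)$.

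By Lemma 4, Lemma 1 applies with $f=\omega F_K/\Psi(K)$. Jensen's inequality then gives $\sum_j\pi_j\ln(\sqrt{p_j}/\pi_j)\le\frac12\ln2$, that is,
$$\sum_j\pi_j\ln p_j\le\ln2-2H(\pi). \tag{7}$$
If one child has zero volume, it is reached with probability zero and (7) holds trivially. Note that (7) holds for every $\pi$. This is why the header may be arbitrary.

Sum (7) over the nodes, weighted by their probabilities, and average over the header and the seed. For infinite trees, truncate and use monotone convergence, since $\ln\Psi$ decreases along each path. The chain rule for entropy yields
$$\mathbb E\ln\Psi(K_M)\le(\ln2)\mathbb EN-2H_W=-(\ln2)\mathbb EN+2U .$$
Combine this with Lemma 5 and optimize over $\omega$:
$$(\ln2)\mathbb EN-h(X)+\frac d2\ln(2\pi eD)\le2U+\lambda\Gamma-d\,g(r)+d\,\eta_X(r). \tag{8}$$
The left side equals $d(\varepsilon-\sigma)$. By (6) and $\lambda\ge2$, we have $2U+\lambda\Gamma\le\lambda d\varepsilon$. This proves (2).

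For the first bound in (3), take $\omega$ to be the $\mathcal N(0,(1+s)I)$ density. For the cube $I^d$ with $|I|=1$, take the product of the densities
$$\frac{e^{-\operatorname{dist}(y,I)/\sqrt s}}{1+2\sqrt s}.$$
Each coordinate satisfies
$$\mathbb E\operatorname{dist}(X_1+\sqrt sZ_1,I)\le2\int_0^\infty\mathbb E(\sqrt sZ_1-u)_+\,du=\frac s2 .$$
Hence $\eta_X(s)\le\frac52\sqrt s$ nats, which is less than $4\sqrt s$ bits. $\square$

## B Proof of Theorem 2

Entropies in this section are in bits.

### B.1 Lower Bounds

For (a), the claim is trivial if $L<5$, since then $\frac12\log_2L<2$. Otherwise take $r=L/2$. By (2) and (3) with $\Delta_X=0$,
$$\sigma\ge\frac12\log_2\frac r{1+rD}-\frac1{2\ln2}-e^{-L/2}.$$
We have $r/(1+rD)\ge\frac14\min\{L,4^R\}$, and the last two terms sum to less than $1$ in absolute value. This proves the lower bound.

For (b), take $r=L-\ln L$ and let $D\to0$. Then
$$\sigma_{\rm U}(\varepsilon)\ge g(r)-1/L=\tfrac12\log_2(L/e)-o(1).$$

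### B.2 Upper Bound for Gaussian Updates

Let $b=\lfloor R-\frac12\log_2L-1\rfloor$. If $b\le0$, then $R<\frac12\log_2L+2$. In that case, send a Shannon code of rate at most $R+\varepsilon$ as the header and make no cuts.

Suppose $b\ge1$. Then $D\le1/16$ and $4^{R-b}\ge4L$. For $v\in(0,1)$, define the levels
$$c_j(v)=\sqrt{1-D}\;\Phi^{-1}\big((j+v)2^{-b}\big),\qquad0\le j<2^b,$$
and let $\delta(x,v)=\min_j(x-c_j(v))^2$. Binary search over the midpoints finds the nearest level with exactly $b$ cuts. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$, consecutive levels are at least $2a\sqrt D$ apart, where
$$a^2=\tfrac\pi2(1-D)4^{R-b}\ge5.8L .$$

Take $J$ uniform on $\{0,\dots,2^b-1\}$ and $V$ uniform on $(0,1)$, independently. Then $X_1=c_J(V)+\sqrt DZ_1$ is standard normal, $\mathbb E\delta(X_1,V)<D$, and
$$I(X_1;V)=I(X_1;J,V)-I(X_1;J\mid V)=R-b+H(J\mid X_1,V).$$

Let $\hat J$ index the level nearest to $X_1$. If $|J-\hat J|\ge i$, then $|Z_1|\ge ia$. Therefore
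$$\mathbb E|J-\hat J|\le2\sum_{i\ge1}\bar\Phi(ia)\le\mu:=\tfrac12e^{-2.9L}.$$
Comparing $J-\hat J$ with the law on $\mathbb Z$ proportional to $\mu^{|i|}$, and using $L\ge1$, we obtain
$$H(J\mid X_1,V)\le\log_2\frac{1+\mu}{1-\mu}+\mu\log_2\frac1\mu\le4.1Le^{-2.9L}<\varepsilon .$$

By (F4), for large $d$ there is a list of offset vectors with header rate at most $R-b+\varepsilon$ and distortion at most $D$. The total rate is at most $R+\varepsilon$. Finally, $R-b+\varepsilon\le\min\{R,\frac12\log_2L\}+3$.

### B.3 Upper Bound for Uniform Updates

Fix $a>0$. Let $T$ be a standard normal variable conditioned on $[-a,a]$, independent of $X_1$. The squared error of Algorithm 1 in one coordinate is
$$\delta(x,v)=\operatorname{dist}\big(x,\ v+P/2+P\mathbb Z\big)^2 .$$
Let $V\in[-P/2,P/2)$ equal $X_1-P/2-PT/(2a)$ modulo $P$. Then
$$\mathbb E\delta(X_1,V)=\frac{P^2\,\mathbb ET^2}{4a^2},\qquad I(X_1;V)\le\log_2P-h\Big(\frac{PT}{2a}\Big)=\log_2(2a)-h(T).$$

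Apply (F4) with $\tau=o(P^2)$ and let $b\to\infty$. Since $2^bP\to1$, Algorithm 1 achieves in the limit the header and excess rates
$$\sigma_a=\log_2(2a)-h(T),\qquad\varepsilon_a=\tfrac12\log_2\big(2\pi e\,\mathbb ET^2\big)-h(T). \tag{9}$$
Here
$$h(T)\ln2=\tfrac12\ln(2\pi)+\tfrac12\mathbb ET^2+\ln\big(1-2\bar\Phi(a)\big).$$
The inequality $\ln x\le x-1$ gives $\varepsilon_a\le-\log_2(1-2\bar\Phi(a))=O(e^{-a^2/2}/a)$.

Take $a=\sqrt{2L}$. Then $\varepsilon_a\le\varepsilon$ for small $\varepsilon$, and $\sigma_a=\frac12\log_2\frac{4L}{\pi e}+o(1)$. $\square$

## C Proof of Theorem 3

Use Appendix A with $k=\ln\alpha$, so that $\lambda=\alpha^r\ln\alpha$. Consider a node with $\kappa$ children, and discard those of zero volume. By Lemma 4, at each point $y$ at most one child has $\iota_j(y)<k$. Hence $\sum_jp_j\le1+\kappa/\alpha$, and Jensen's inequality gives
$$\sum_j\pi_j\ln p_j\le-H(\pi)+\kappa/\alpha .$$
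Summing over the tree yields $\mathbb E\ln\Psi(K_M)\le-H_W+d$. Lemma 5 applies unchanged, so
$$H_W-h(X)+\frac d2\ln(2\pi eD)\le d+\lambda\Gamma-d\,g(r)+d\,\eta_X(r).$$
With the entropy-coded rate, the left side is $d(\varepsilon-\sigma)$. Also $\Gamma\le d\varepsilon$, because $I(X;M)\le d\sigma+H_W$. Rearranging and converting to bits proves the theorem. $\square$

## D Proof of Corollary 1

Given the seed, the likelihood of a transcript is a product of one factor per client. The updates therefore remain independent given the seed and the transcript. It follows that the minimum mean squared error for their average is $n^{-2}$ times that for the stacked vector in $\mathbb R^{nd}$. The stacked vector can thus be decoded with distortion $D=4^{-(\rho-\varepsilon)}$.

Concatenate the $n$ headers into one word of $\sigma nd$ bits. For each value of this word, the clients' trees, run in turn, form one bisection tree on $\mathbb R^{nd}$. This is a quantizer of Definition 1 with header rate $\sigma$ and total rate $\rho$. Theorem 2(a) with $R=\rho-\varepsilon$ completes the proof. $\square$
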